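# Sums of few-body observables with exponential tails: sharp moment bounds and a necessary double logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several few-body observables on $N$ spins, with bounded interaction strength per spin, each have exponential tails of width $\sigma$ in some quantum state. How wide can the distribution of their average be? Kuwahara bounded its log moment generating function with an error proportional to $N$, and removed the dependence on $N$ for exactly localized sums of non-overlapping terms. We determine how much dependence on $N$ the moments require. When $\sigma$ is comparable to the interaction strength and $p>2$ is fixed, the largest possible $p$th absolute moment, in units of $\sigma^p$, has order $(\log\log N)^{p-2}$ for non-overlapping terms, $(\log N/\log\log N)^{p-2}$ for short-range chains, and $(\log N)^{p-2}$ in general. The upper bounds hold for every state and any number of summands. The matching examples use two observables with at most three-body terms, and the double logarithm already occurs for two sums of single-qubit fields. We obtain matching bounds for all larger widths up to the extensive one. We also disprove Kuwahara's proposed extension to frustrated Hamiltonians of his bound on local energy excitation.

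## 1. Introduction

An observable of a many-body system is often a sum of simpler ones whose distributions are known. Classically, this knowledge controls the sum: if each summand has exponential tails of width $\sigma$, convexity gives the same for their average. For noncommuting observables the corresponding argument stops at the second moment and gives only Chebyshev's inequality.

Kuwahara [1] showed that few-body structure allows one to go further. Let $A$ be the average of few-body observables $A_1,\dots,A_{\bar n}$ on $N$ spins. He proved two kinds of statement.

- In any state and for small $\tau$, the log moment generating function of $A$ is controlled by those of the $A_j$, up to an error $O(N\tau^2\log\bar n)$ [1, Theorem 3 and Corollary 4]. This controls deviations beyond $\sqrt N$.
- If each $A_j$ is a sum of non-overlapping terms and its distribution is supported exactly in $[-\sigma,\sigma]$, then $A$ has exponential tails independent of $N$ [1, Theorem 5].

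It is natural to hope that the second statement holds in the generality of the first. We show that each of its two hypotheses is needed. Replacing exact localization by exponential tails brings in a scale $\log\log N$, even for single-qubit fields. Allowing overlapping terms brings in a scale of at least $\log N/\log\log N$, even with exact localization. Dropping both hypotheses brings in a scale $\log N$. At these scales Chebyshev's inequality is tight up to a constant. We also prove an upper bound showing that no larger scale can occur.

Related and later work has mainly treated special states, including states with finite correlation length [2], Gibbs states [3, 4], and shallow-circuit and matrix product states [5]. Those bounds concern deviations of order $\sqrt N$ and larger. For arbitrary states, the closest results we know after [1] are the theorems that a vector analytic for each generator of a Lie group representation is jointly analytic [6, 7, 8]. They concern a fixed finite-dimensional Lie algebra, whereas our question is the dependence on $N$. We know of no earlier lower bound for this question.

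The main obstruction is superoscillation [9]. Two sums of single-qubit fields can imitate the momentum $-i\partial_x$ and a band-limited function $f(x)$. Such a function can oscillate arbitrarily fast where the wave function lives, at the price of being enormous elsewhere. Exponential tails in momentum limit how well the wave function can avoid that region, and in effect force $|f(x)|\lesssim e^{|x|}$. A polynomial of degree $n$ under this envelope can oscillate with frequency $\log n$, the Markov–Bernstein factor found by Nevai and Totik [10]. Since $N$ spins accommodate degrees polylogarithmic in $N$, this suggests the double logarithm. The proofs do not rely on this heuristic.

Section 2 fixes the setting. Section 3 states the upper bound, and Section 4 states the examples that limit it. The proofs are in Section 5 and the appendix, and Section 6 lists what remains open.

## 2. Notation and general setup

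There are $N\ge16$ spins of finite dimension. For a state $\rho$ we write $\langle O\rangle=\operatorname{tr}(\rho O)$ and $M(O,\rho,\tau)=\log\langle e^{\tau O}\rangle$. The spectral projector of $O$ on $[x,\infty)$ is $\Pi^O_{\ge x}$. On qubit $i$, the Pauli matrices are $X_i,Y_i,Z_i$, and $P_i=|1\rangle\langle1|_i$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 1.** Let $O=\sum_X o_X$, where $o_X$ is Hermitian and supported on a nonempty set $X$ of spins. We call $O$ *$k$-local* if always $|X|\le k$, and *$g$-extensive* if $\sum_{X\ni i}\|o_X\|\le g$ for every spin $i$. We put $\lambda=2gk$.

**Definition 2.** We distinguish three classes of $k$-local, $g$-extensive observables, each with a parameter $\kappa$.

| Class | Condition on each observable | $\kappa$ |
|---|---|---|
| non-overlapping | its terms have pairwise disjoint supports | $\log N$ |
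| chain | each $X$ is an interval of $\{1,\dots,N\}$ | $\log\log N$ |
| generic | none | $1$ |

In the first class, terms of different observables may overlap. For $\sigma\ge\lambda$, the scale that governs our results is

$$
w=\sigma\log\Big(2+\frac{\log N}{\log(2\sigma/\lambda)}\Big)+\lambda\,\frac{\log N}{\kappa}. \tag{1}
$$

At $\sigma=\lambda$, the ratio $w/\sigma$ has order $\log\log N$, $\log N/\log\log N$ and $\log N$ in the three classes.

### 2.1. Preliminaries

Locality enters the upper bound only through the following standard estimate. It goes back to Araki [11] for chains; see [12] for the generic class.

**Lemma 1.** *If $A$ and $B$ belong to the same class, then $\|e^{zA}Be^{-zA}\|\le gN^4$ for all complex $z$ with $|z|\le\kappa/(2\lambda)$.*

The form of (1) comes from a statement about subharmonic functions.

**Lemma 2.** *Let $u\ge0$ be continuous and subharmonic on $\mathbb C$. Suppose that $u(it)\le2|t|$ for all real $t$, and that $u\le L$ on the disc $|z|\le r_0$, where $r_0\ge16$. Then*

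$$
\max_{|z|\le1}u\le C\Lambda,\qquad \Lambda:=\log\Big(2+\frac{L}{\log r_0}\Big)+\frac{L}{r_0}.
$$

Both lemmas are proved in the appendix.

## 3. Upper bound without an extensive error

**Theorem 1.** *Let $A_1,\dots,A_{\bar n}$ belong to one of the three classes, and let $A=\frac1{\bar n}\sum_jA_j$. For any state $\rho$ and any $\sigma\ge\lambda$, put $\Gamma=\max_j\langle\cosh(A_j/\sigma)\rangle$. Then*

$$
\big\langle A^2e^{|A|/(Cw)}\big\rangle\le C\,\Gamma\sigma^2. \tag{2}
$$

The constant does not depend on $\bar n$, $k$, $g$ or the spin dimension.

**Corollary 2.** *Under the same assumptions, for $x>0$ and $p\ge2$,*

$$
\big\langle\Pi^{|A|}_{\ge x}\big\rangle\le C\Gamma\,\frac{\sigma^2}{x^2}\,e^{-x/(Cw)},\qquad
\langle|A|^p\rangle\le C\Gamma\sigma^2(Cpw)^{p-2}. \tag{3}
$$

*Moreover, with $\tau=1/\sigma$ and $K=Cw/\sigma$,*

$$
M(A,\rho,\pm\tau/K)\le\max_{j,\pm}M(A_j,\rho,\pm\tau)+C. \tag{4}
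$$

In (4) a constant replaces the error $O(N\tau^2\log\bar n)$ of [1]. In exchange, we use both tails, take a maximum over the summands, and rescale $\tau$. For summands of width $\sigma=\lambda$, the scale at which exponential decay is guaranteed falls from $\sqrt N$ to at most $\log N$.

## 4. Limits of improvement

### 4.1. Exponential tails

The scale $w$ is necessary in all three classes, for every width from the microscopic to the extensive one.

**Theorem 3.** *Let $k=3$, $g>0$ and $\lambda\le\sigma\le\lambda N$. In each class there are observables $A_1,A_2$ on $N$ qubits and a pure state such that $\langle\cosh(A_j/\sigma)\rangle\le2$ for $j=1,2$, while $A=(A_1+A_2)/2$ satisfies*

$$
\big\langle\Pi^{|A|}_{\ge cw}\big\rangle\ge c\,\frac{\sigma^2}{w^2}. \tag{5}
$$

*In the non-overlapping class, $A_1$ and $A_2$ can be taken to be sums of single-qubit terms.*

Together, (3) and (5) give, for $k=3$, for this range of $\sigma$ and for each fixed $p\ge2$,

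$$
\sup_{\Gamma\le2}\ \langle|A|^p\rangle\ \asymp\ \sigma^2w^{p-2}.
$$

The supremum runs over states and over observables of the given class, and the implied constants depend only on $p$. In particular, exponential tails of the summands imply no $N$-independent bound on any absolute moment above the second, even for single-qubit fields.

The effect persists at large widths. If $\sigma=\lambda N^{\epsilon}$ with $0<\epsilon\le1$ fixed and $N$ large, then $w\asymp\sigma\log(2+1/\epsilon)$.

### 4.2. Exactly localized distributions

At $\sigma=\lambda$, Theorem 5 of [1] bounds each tail by $(x/\lambda)e^{1-x/\lambda}$. This fails when the terms may overlap.

**Theorem 4.** *Let $k=3$, $g>0$, and let $N$ be sufficiently large. There are chain observables $A_1,A_2$ on $N$ qubits and a unit vector $\psi$ with*

$$
A_1\psi=0,\qquad \Pi^{|A_2|}_{>\lambda}\psi=0,\qquad\langle A_2\rangle=0,
$$

*such that $A=(A_1+A_2)/2$ satisfies $\langle\Pi^{|A|}_{\ge x}\rangle\ge c\lambda^2/x^2$ at some $x\asymp\lambda\log N/\log\log N$.*

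By Theorem 1, this scale is the largest possible on chains.

### 4.3. Energy excitation in frustrated systems

Let $H$ be $k$-local and $g$-extensive, with ground state $\Omega$ and ground energy $E_0$, and let $O$ be $q$-local. The bound of [12] on the high-energy part of $O\Omega$ has the prefactor $\|O\|$. Section 3 of [1] proposes the stronger inequality

$$
\big\|\Pi^{H-E_0}_{\ge x}O\Omega\big\|\le\|O\Omega\|\,e^{-x/(5k\lambda)+q}, \tag{6}
$$

and proves a bound of this type for frustration-free $H$ [1, Corollary 6].

Consider the unary clock of [13] in a linear potential,

$$
H_n=\sum_{i=1}^nP_i-\frac14\sum_{i=1}^nP_{i-1}X_i(1-P_{i+1}),\qquad P_0:=1,\quad P_{n+1}:=0. \tag{7}
$$

It is 3-local and 2-extensive. The span of the vectors $|m\rangle=|1^m0^{n-m}\rangle$, $0\le m\le n$, is invariant. On it $H_n$ is tridiagonal, with diagonal entries $m$ and off-diagonal entries $-1/4$.

**Theorem 5.** *The Hamiltonian $H_N$ has a unique ground state $\Omega$ and a gap of at least $1/2$. The vector $P_N\Omega$ is nonzero, and*

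$$
\big\|\Pi^{H_N-E_0}_{\ge N-1}P_N\Omega\big\|^2\ge\tfrac{15}{16}\,\|P_N\Omega\|^2 .
$$

Thus (6) fails for a single-site projector in a gapped chain. No $N$-independent function tending to zero can replace its exponential.

## 5. Proof of results

### 5.1. Proof of Theorem 1 and Corollary 2

Put $B_j=A_j/(32\sigma)$. Regard $\psi=\rho^{1/2}/\sqrt{2\Gamma}$ as a vector in the Hilbert–Schmidt space, on which operators act from the left. Since $e^{|x|}\le2\cosh x$,

$$
\|e^{zB_j}\psi\|\le1\qquad(|\operatorname{Re}z|\le1). \tag{8}
$$

With $L=4\log N$ and $r_0=16\kappa\sigma/\lambda\ge16$, Lemma 1 gives

$$
\|e^{zB_i}B_je^{-zB_i}\|\le e^L\qquad(|z|\le r_0). \tag{9}
$$

For these values, the quantity $\Lambda$ of Lemma 2 satisfies $\sigma\Lambda\le Cw$.

A *word* of length $m$ is a product of $m$ of the operators $B_j$. Let $\mu_m$ be the maximum of $\|W\psi\|$ over such words, and set

$$
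R=\max\Big\{2,\ \sup_{m\ge1}(\mu_m/m!)^{1/m}\Big\}<\infty .
$$

We will prove the self-improving inequality $R\le C(\log R+\Lambda)$. Fix a word $W$ of length $m\ge1$ and one of the operators $B=B_j$.

*Step 1: small $z$.* For $|z|\le1/(2R)$, the exponential series gives

$$
\|We^{zB}\psi\|\le\sum_{l\ge0}\frac{|z|^l}{l!}R^{m+l}(m+l)!=\frac{R^mm!}{(1-R|z|)^{m+1}}\le(4Rm)^m. \tag{10}
$$

Let $Q=(W^\dagger W)^{1/(2m)}$. For each integer $q\ge1$, the operator $Q^{2mq}$ is a word of length $2mq$. Applying (10) to it gives $\|\Pi^Q_{\ge y}e^{zB}\psi\|\le(8Rmq/y)^{2mq}$. For $y\ge8eRm$ we choose $q=\lfloor y/(8eRm)\rfloor$ and obtain

$$
\|\Pi^Q_{\ge y}e^{zB}\psi\|\le e^{-y/(8eR)}\qquad(|z|\le1/(2R)). \tag{11}
$$

*Step 2: propagation along the strip.* The map $\zeta=\tan(\pi z/4)$ sends the strip $|\operatorname{Re}z|<1$ onto the unit disc. The left side of (11) is at most 1 throughout the strip, by (8). It obeys (11) when $|\zeta|\le1/(4R)$, because then $|z|\le1/(2R)$. For $z=s+it$ with $|s|\le1/2$,

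$$
\log\frac1{|\zeta|}=\operatorname{artanh}\frac{\cos(\pi s/2)}{\cosh(\pi t/2)}\ge\frac{e^{-2|t|}}{\sqrt2}.
$$

Hadamard's three-circles theorem and $\sqrt2\log(4R)\le2R$ now give

$$
\|\Pi^Q_{\ge y}e^{zB}\psi\|\le e^{-y/y_0}\quad(y\ge8eRm),\qquad y_0=16eR^2e^{2|t|}.
$$

Integrating this tail,

$$
\|We^{zB}\psi\|^2=\|Q^me^{zB}\psi\|^2\le(8eRm)^{2m}+(2m)!\,(y_0/2)^{2m}\le2(my_0)^{2m}.
$$

Hence

$$
\|We^{(s+it)B}\psi\|\le\big(64R^2m\,e^{2|t|}\big)^m\qquad(|s|\le1/2,\ t\in\mathbb R). \tag{12}
$$

*Step 3: moving the exponential to the left.* For $s=\pm1/2$ define

$$
u(z)=\frac1m\log^+\frac{\|e^{zB}We^{(s-z)B}\psi\|}{(64R^2m)^m},
$$

where $\log^+=\max(\log,0)$. This function is continuous and subharmonic, since the vector inside the norm is entire in $z$. By (12), $u(it)\le2|t|$. By (8), and by (9) applied to each letter of $W$, we have $u\le L$ for $|z|\le r_0$. Lemma 2 at $z=s$ yields

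$$
\|e^{\pm B/2}W\psi\|\le\big(64R^2e^{C\Lambda}m\big)^m.
$$

Put $h=\log(64R^2)+C\Lambda+2$. Using $m^m\le e^mm!$, we get

$$
\|e^{|B|/2}W\psi\|\le e^{hm}\,m!. \tag{13}
$$

*Step 4: closing the estimate.* For real $x$ we have $|x|\le2hm+2e^{|x|/2-hm}$. With (13), this implies

$$
\mu_{m+1}\le2hm\,\mu_m+2\,m!.
$$

Also $\mu_1\le1$, by (8) and $|x|\le\cosh x$. Induction gives

$$
\mu_m\le(2h)^{m-1}m!. \tag{14}
$$

By the definition of $R$, it follows that $R\le2h\le4\log R+C\Lambda$. Since $\Lambda\ge\log2$, this forces $R\le C\Lambda$, and hence $h\le C\Lambda$.

The operator $(A/32\sigma)^m$ is an average of words of length $m$. Therefore (14) gives

$$
\big\||A|e^{|A|/(128\sigma h)}\psi\big\|\le32\sigma\sum_{m\ge0}(m+1)2^{-m}=128\sigma .
$$

Squaring and using $\sigma h\le Cw$ proves (2).

The bounds (3) follow from Markov's inequality and from $y^{p-2}\le p^{p-2}e^y$ for $y\ge0$. For (4), apply $e^y\le e+y^2e^y$ to $y=|A|/(Cw)$, and use $w\ge\sigma\log2$ and $\Gamma\ge1$. ∎

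### 5.2. A particle on a circle inside a spin system

Two of our examples use the same construction. Take a block of spins with Hermitian operators $\ell,b$ and a unit vector $\chi$. Put $\chi_\theta=e^{-i\theta\ell}\chi$, and assume that for some integer $d\ge1$,

$$
\langle\chi|\chi_\theta\rangle=\prod_{j=1}^d\cos(j\theta/2). \tag{15}
$$

The eigenvalues of $\ell$ occurring in $\chi$ then differ by integers, so $f(\theta)=\langle\chi_\theta|b|\chi_\theta\rangle$ is $2\pi$-periodic.

Fix $\omega>0$ and let $D=-i\omega\partial_\theta$ act on periodic functions in $L^2([-\pi,\pi],d\theta/2\pi)$. Let $\varphi$ be a smooth periodic function of norm 1 with

$$
\|e^{\pm D/4}\varphi\|\le C_0,\qquad\|e^{|f|/4}\varphi\|\le C_0,\qquad\|fD\varphi\|\le C_0. \tag{16}
$$

Finally, let $S\ge2$ be an upper bound for $d$, $\|\ell\|$, $\|b\|$, $\omega$ and $1/\omega$.

**Lemma 3.** *There is $C_1\ge2$, depending only on $C_0$, with the following property. For even $J\ge S^{C_1}$, define $\hat A=\omega\sum_{i=1}^J\ell_i$ and $\hat B=J^{-1}\sum_{i=1}^Jb_i$ on $J$ copies of the block. Then some unit vector $\psi$ satisfies*

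$$
\langle\cosh(\hat A/C_1)\rangle\le2,\qquad\langle\cosh(\hat B/C_1)\rangle\le2,\qquad
\|(\hat A+\hat B)^2\psi\|\ge\|(Df)\varphi\|-C_1 .
$$

*Proof.* Constants in this proof may depend on $C_0$. Let $\Phi_\theta=\chi_\theta^{\otimes J}$. Since $J$ is even, $\sum_i\ell_i$ takes integer values in $\Phi_0$. Let $p_l$ be the probability of the value $l$.

The characteristic function of this distribution is the $J$th power of (15). On $[-\pi,\pi]$ it lies between $0$ and $e^{-J\theta^2/8}$. Fourier inversion therefore gives

$$
0\le p_0-p_l\le Cl^2J^{-3/2}.
$$

The distribution has mean zero and variance at most $Jd^3/4$. Since $p_0$ is its largest atom, Chebyshev's inequality gives $p_0\ge1/(4\sqrt{Jd^3})$.

Define

$$
T\xi=p_0^{-1/2}\int_{-\pi}^{\pi}\xi(\theta)\Phi_\theta\,\frac{d\theta}{2\pi}.
$$

The vector $Te^{il\theta}$ has squared norm $p_l/p_0$ and lies in the eigenspace $\sum_i\ell_i=l$. Consequently, for smooth periodic $\xi$,

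$$
\hat AT\xi=TD\xi,\qquad\|\xi\|^2-Cd^{3/2}J^{-1}\|\xi'\|^2\le\|T\xi\|^2\le\|\xi\|^2. \tag{17}
$$

The last inequality holds for all $\xi\in L^2$.

For a block operator $o$, put $f_o(\theta)=\langle\chi_\theta|o|\chi_\theta\rangle$. The $J$ vectors $(o_i-f_o(\theta))\Phi_\theta$ are orthogonal and have norm at most $\|o\|$. Integrating over $\theta$,

$$
\Big\|J^{-1}\sum_io_i\,T\xi-T(f_o\xi)\Big\|\le2d^{3/4}J^{-1/4}\|o\|\,\|\xi\|. \tag{18}
$$

The quantities $\|\varphi'\|$, $\|f'\|_\infty$ and $\|f''\|_\infty$ are bounded by a constant times a fixed power of $S$. Apply (18) with $o=b$, and with $o=\omega[\ell,b]$, for which $f_o=Df$. For $C_1$ large, (16)–(18) yield

$$
\tfrac12\le\|T\varphi\|\le1,\qquad\|\hat B\hat AT\varphi\|\le C_0+1,\qquad\|[\hat A,\hat B]T\varphi\|\ge\|(Df)\varphi\|-2. \tag{19}
$$

It remains to bound the tails. By (16) and (17), $\|e^{\pm\hat A/4}T\varphi\|\le C_0$. In the product state $\Phi_\theta$, the observable $\hat B$ is an average of $J$ independent variables in $[-S,S]$ with mean $f(\theta)$. By Hoeffding's inequality [14], it deviates from $f(\theta)$ by $y$ or more with probability at most $2e^{-Jy^2/(2S^2)}$. Splitting $\varphi$ according to whether $|f|>y$, we find for $y\ge1$ and $C_1$ large that

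$$
\|\Pi^{|\hat B|}_{\ge2y}T\varphi\|\le\|\varphi\,1_{|f|>y}\|+\sqrt{2/p_0}\;e^{-Jy^2/(4S^2)}\le(C_0+1)e^{-y/4}.
$$

Take $\psi=T\varphi/\|T\varphi\|$. Then $\langle\cosh(\hat A/8)\rangle$ and $\langle\cosh(\hat B/8)\rangle$ are at most $C$. By convexity of $\cosh$, the first two claims follow on enlarging $C_1$. We also get $\|\hat A^2\psi\|,\|\hat B^2\psi\|\le C$. The last claim now follows from (19) and

$$
(\hat A+\hat B)^2=\hat A^2+\hat B^2+2\hat B\hat A+[\hat A,\hat B].\qquad∎
$$

### 5.3. Proof of Theorem 3

Rescale so that $\lambda=1$, that is, $g=1/6$. It suffices to find an example with $\Gamma\le2$ and

$$
\|A^2\psi\|\ge c\,\sigma w. \tag{20}
$$

Indeed, Corollary 2 gives $\langle A^2\rangle\le C\sigma^2$ and $\langle A^8\rangle\le C\sigma^2w^6$, while

$$
\langle A^4\rangle\le(\epsilon w)^2\langle A^2\rangle+\Big(\langle A^8\rangle\,\big\langle\Pi^{|A|}_{\ge\epsilon w}\big\rangle\Big)^{1/2}.
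$$

For a small absolute $\epsilon$, these inequalities and (20) imply (5).

Write $w=w_1+w_2$ for the two terms of (1), and let $C_2$ be a large constant, chosen last. If $w\le C_2\sigma$, take $A_1=A_2=\frac{\sigma}{6N}\sum_iZ_i$ and $\psi=|0^N\rangle$.

Otherwise the larger of $w_1,w_2$ exceeds $C_2\sigma/2$. If the larger is $w_1$, we use construction (a), which lies in all three classes. This always happens in the non-overlapping class, where $w_2=1$. If the larger is $w_2$, we use (b) in the generic class and (c) in the chain class. Unused qubits stay in $|0\rangle$ and carry no terms.

In (a) and (b) we apply Lemma 3 with an absolute $C_0$ and the smallest admissible $J$, and set

$$
A_1=\frac{\sigma\hat A}{66\,C_1},\qquad A_2=\frac{\sigma\hat B}{66\,C_1}.
$$

Then $\Gamma\le2$. In both constructions $\sigma$ and the block size are at most $S$, so at most $S^{C_1+2}$ qubits are used. In both, $b$ is a sum of single-qubit terms of norm at most $S$, so $\sigma\hat B$ is 1-extensive. We check in each case that $\sigma\hat A$ is 11-extensive, which makes $A_1$ and $A_2$ both $1/6$-extensive.

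**(a) Single-qubit fields.** Here $\nu=\log N/\log(2\sigma)$ is large. Put

$$
n=\lfloor c\sqrt\nu\rfloor,\qquad\omega=\frac1{n\sigma},\qquad x(\theta)=\frac{\sin\theta}{\omega},\qquad F(x)=\prod_{j=1}^n\Big(1+\frac{ix}{j}\Big).
$$

The function $f(\theta)=\operatorname{Im}F(x(\theta))$ is an odd trigonometric polynomial of degree at most $n$. Thus $f=\sum_{j=1}^n\beta_j\sin j\theta$ with $|\beta_j|\le2(1+n\sigma)^n$. It is realized on a block of $n$ qubits by

$$
\chi=|+\rangle^{\otimes n},\qquad\ell=\tfrac12\sum_jjZ_j,\qquad b=\sum_j\beta_jY_j.
$$

Condition (15) holds with $d=n$, and $\sigma\hat A$ is 1-extensive. We may take $S=(2\sigma)^{2n^2}$. Then $S^{C_1+2}\le N$ if the constant in the definition of $n$ is small.

Choose

$$
\varphi(\theta)=\gamma\,\omega^{-1/2}\exp\big(-\cosh2x(\theta)\big),
$$

with $\gamma>0$ fixed by normalization. From $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$ and symmetry,

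$$
\omega^{-1}\int_{-\pi}^{\pi}e^{-\cosh2x(\theta)}\,d\theta\le C. \tag{21}
$$

The interval $I=[0,\arcsin\omega]$ has length between $\omega$ and $2\omega$, and on it $x$ runs from 0 to 1. Hence $\gamma\asymp1$, and $|\varphi|^2\ge c/\omega$ on $I$.

We verify (16). Euler's product for $\sinh$ gives, for real $x$,

$$
1\le|F(x)|\le\Big(\frac{\sinh\pi x}{\pi x}\Big)^{1/2}\le2\cosh2x .
$$

Also $|D\varphi|\le2\cosh(2x)\,|\varphi|$. Thus $e^{|f|/2}|\varphi|^2$ and $|fD\varphi|^2$ are both at most $C\omega^{-1}e^{-\cosh2x}$.

Next, $e^{\pm D/4}\varphi(\theta)=\varphi(\theta\mp i\omega/4)$. This shift does not decrease $|\operatorname{Re}x|$, and it makes $|\operatorname{Im}2x|\le2\sinh(\omega/4)/\omega<\pi/3$. So $\operatorname{Re}\cosh2x$ stays at least half its unshifted value, and $|e^{\pm D/4}\varphi|^2$ obeys the same pointwise bound. Now (21) proves (16).

Finally, as $x$ runs from 0 to 1, the argument of $F$ increases by

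$$
\sum_{j=1}^n\arctan\frac1j\ge\frac\pi4\log n .
$$

Since $|F|\ge1$, for large $n$ the function $f$ passes between $+1$ and $-1$ at least $c\log n$ times on $I$. By Cauchy–Schwarz, $\int_I|f'|^2\,d\theta\ge c(\log n)^2/\omega$, so $\|(Df)\varphi\|\ge c\log n$. For $C_2$ large, Lemma 3 gives

$$
\|A^2\psi\|\ge c\sigma^2\log n\ge c\sigma w_1 .
$$

**(b) Binary trees.** We need two eigenstates with energy difference $n$, joined by a single-site matrix element of size $e^{-O(n)}$. This saturates the exponential decay proved in [12]. Related estimates outside one dimension appear in [15, 16]; the following model has exact product eigenstates.

Take a complete binary tree with $n=2^m-1$ vertices, and attach one more vertex $o$ above its top. For $v\ne o$, let $p(v)$ be its parent and $s_v$ the number of vertices in its subtree. Put

$$
\delta_v=1/s_v,\qquad\delta_o=0,\qquad e_v=\delta_v|0\rangle+|1\rangle .
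$$

On the ordered pair of qubits $(p,v)$, with $p=p(v)$, define

$$
\xi_v=|10\rangle-s_v\delta_p|01\rangle,\qquad
h_v=|\xi_v\rangle\langle11|+|11\rangle\langle\xi_v|-(\delta_v-s_v\delta_p^2)\,|11\rangle\langle11| .
$$

Since $0\le s_v\delta_p\le1$, we have $\|h_v\|\le3$. Direct calculation gives

$$
h_v|00\rangle=0,\qquad h_v(e_p\otimes e_v)=\xi_v=s_v(P_p-P_v)(e_p\otimes e_v).
$$

The operator $a=\sum_{v\ne o}(h_v+P_v)$ is 2-local and 10-extensive. Let $\Omega_0=|0\cdots0\rangle$, and let $\Omega_1$ be the normalized product of all the $e_v$, including $e_o$. These vectors are orthogonal because $\delta_o=0$, and $a\Omega_0=0$. The subtree sizes of the children of $v$ add up to $s_v-1$, so the contributions to $a\Omega_1$ telescope:

$$
a\Omega_1=nP_o\Omega_1=n\Omega_1 .
$$

There are $2^{m-j}$ vertices with $s_v=2^j-1$. Therefore

$$
\varepsilon:=\langle\Omega_0|X_o|\Omega_1\rangle=\prod_{v\ne o}(1+s_v^2)^{-1/2}\ge\prod_{j=1}^m2^{-j2^{m-j}}\ge4^{-(n+1)}.
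$$

Apply Lemma 3 with

$$
\chi=\frac{\Omega_0+\Omega_1}{\sqrt2},\qquad\ell=\frac an-\frac12,\qquad b=\frac{X_o}{\varepsilon},\qquad\omega=\frac n\sigma,\qquad\varphi=1 .
$$

Then $d=1$ and $f=\cos\theta$, and (16) is immediate. The operator $\sigma\hat A=\sum_i(a_i-n/2)$ is 11-extensive once the constant is spread over each block.

Take $S=4^{n+1}$, and let $m$ be maximal subject to $S^{C_1+2}\le N$. Then $n\asymp\log N=w_2$, so $n/\sigma$ is large when $C_2$ is large. Since $\|(Df)\varphi\|=n/(\sqrt2\sigma)$, Lemma 3 gives $\|A^2\psi\|\ge c\sigma w_2$.

**(c) Chains.** Let $u$ and $v$ be the real unit eigenvectors of the tridiagonal restriction of $H_n$ with lowest and highest eigenvalue. These eigenvalues satisfy

$$
-\tfrac12\le E_-\le0,\qquad n\le E_+\le n+\tfrac12 .
$$

By the Perron–Frobenius theorem, the entries of $u$ can be taken positive, and those of $v$ are nonzero and alternate in sign. The eigenvalue equations then show that adjacent entries differ in modulus by a factor of at most $4n+4$. Hence every entry has modulus at least $\eta=(4n+4)^{-n-1}$.

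We construct a real symmetric tridiagonal matrix $b$ with $bu=v$ and $bv=u$, following the classical reconstruction of a Jacobi matrix from two modes [17]. Put $\mathbf x_m=(u_m,v_m)$. The diagonal entries $\alpha_m$ and off-diagonal entries $\beta_m$ must satisfy

$$
\beta_{m-1}\mathbf x_{m-1}+\alpha_m\mathbf x_m+\beta_m\mathbf x_{m+1}=(v_m,u_m),\qquad\beta_{-1}=\beta_n=0. \tag{22}
$$

Let $W_m=u_mv_{m+1}-v_mu_{m+1}$. The sign pattern gives $|W_m|\ge2\eta^2$ for $0\le m<n$. Taking the determinant with $\mathbf x_m$ shows that (22) can be solved for $\alpha_m$ exactly when

$$
\beta_mW_m-\beta_{m-1}W_{m-1}=u_m^2-v_m^2 .
$$

For $m<n$ we therefore set $\beta_m=W_m^{-1}\sum_{l\le m}(u_l^2-v_l^2)$. The condition at $m=n$ holds because $\|u\|=\|v\|$. We get $|\beta_m|\le\eta^{-2}/2$ and $|\alpha_m|\le2\eta^{-3}$. This matrix is the restriction of the $6\eta^{-3}$-extensive chain observable

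$$
b=\sum_{m=0}^n\alpha_mP_m(1-P_{m+1})+\sum_{i=1}^n\beta_{i-1}P_{i-1}X_i(1-P_{i+1}).
$$

Lay $J$ blocks end to end, where $J$ is the smallest even integer above $36\sigma\eta^{-3}$. Set

$$
A_1=\frac1{18}\sum_{i=1}^J\Big(H_n-\frac{E_++E_-}2\Big)_i,\qquad A_2=\frac\sigma J\sum_{i=1}^Jb_i .
$$

Both are $1/6$-extensive once the constant is spread over each block. Choose $n=\lfloor c\log N/\log\log N\rfloor$ with $c$ small. When $w_2/\sigma$ is large, so is $n/\sigma$, and $nJ\le N$.

The subspace $\operatorname{span}(u,v)^{\otimes J}$ is invariant under both observables. Viewing $u,v$ as the down and up states of a spin $1/2$, we have there

$$
A_1=\frac{E_+-E_-}{18}\,\mathsf S_z,\qquad A_2=\frac{2\sigma}J\,\mathsf S_x,
$$

where $\mathsf S$ is the total spin. Let $\psi$ be the state of total spin $J/2$ with $\mathsf S_z=0$. Then

$$
A_1\psi=0,\qquad\Pi^{|A_2|}_{>\sigma}\psi=0,\qquad\langle A_2\rangle=0, \tag{23}
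$$

so $\Gamma\le\cosh1<2$. The vector $A_2\psi$ has norm at least $\sigma/\sqrt2$ and lies in the sum of the eigenspaces $\mathsf S_z=\pm1$. Consequently

$$
\|(A_1+A_2)^2\psi\|\ge\|A_1A_2\psi\|-\|A_2^2\psi\|\ge\frac{n\sigma}{26}-\sigma^2\ge c\sigma w_2 .
$$

This establishes (20) in the last case. ∎

### 5.4. Proof of Theorem 4

For $\sigma=\lambda=1$ and large $N$, the chain class has $w\asymp w_2=\log N/\log\log N$, and construction (c) applies. The localization properties are (23), and the tail bound is (5). ∎

### 5.5. Proof of Theorem 5

Since $P_{i-1}X_i(1-P_{i+1})\le P_{i-1}$,

$$
H_N\ge\frac34\sum_{i=1}^NP_i-\frac14 .
$$

The right side is at least $1/2$ on the orthogonal complement of $|0^N\rangle$. By the min–max principle, the second eigenvalue of $H_N$ is at least $1/2$.

The lowest eigenvalue of the tridiagonal restriction is at most $\langle0^N|H_N|0^N\rangle=0$. Its eigenvector is therefore the unique ground state $\Omega$, and the gap is at least $1/2$.

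By Perron–Frobenius, all coefficients of $\Omega$ in the basis $|m\rangle$ are nonzero. Hence $P_N\Omega$ is a nonzero multiple of $|1^N\rangle$. Since $\|(H_N-N)|1^N\rangle\|=1/4$, the spectral weight of $|1^N\rangle$ below $N-1$ is at most $1/16$. The claim follows from $E_0\le0$. ∎

## 6. Summary and future work

For few-body observables with exponential tails, we have found the optimal dependence of the moments of their average on the system size and on the width. The extensive error in [1] can be traded for a rescaling that is at most logarithmic, and some rescaling is unavoidable. The localization theorem of [1] needs both of its hypotheses, and its corollary on energy excitation does not extend to all gapped Hamiltonians.

Three questions remain open.

1. Theorem 3 shows that $w$ is optimal in (2) and (3). For the weaker inequality (4), it forces only $K\ge cr/\log(2+r)$ with $r=w/\sigma$, against our upper bound $K=Cr$.
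2. Our example attaining $\log N$ lives on trees, and we prove only exponential tails for its second observable. On lattices of fixed dimension at least two, and for exactly localized generic observables, our results place the optimal scale at $\sigma=\lambda$ between $\log N/\log\log N$ and $\log N$.
3. The proof of Theorem 1 uses analyticity in a strip. We do not know the optimal loss when only a fixed moment of each summand is bounded.

## Appendix. Derivation of the preliminary lemmas

**Proof of Lemma 1.** Write $B=\sum_Xb_X$ and $x=\lambda|z|\le\kappa/2$. Since $\sum_X\|b_X\|\le gN$, it suffices to show that conjugation increases each $\|b_X\|$ by a factor of at most $N^3$.

In the generic class, each term of a $j$-fold commutator is supported on at most $(j+1)k$ spins. Hence $\|\mathrm{ad}_A^mb_X\|\le\lambda^mm!\,\|b_X\|$, and the factor is at most $(1-x)^{-1}\le2$.

In the non-overlapping class, only the at most $k$ terms of $A$ that meet $X$ contribute. The factor is at most $e^x\le\sqrt N$.

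In the chain class, track the interval covered by a nested commutator. A term that meets this interval and enlarges it must contain one of its endpoints. Such terms have total norm at most $2g$. After at most $j$ enlargements, the terms inside the interval have total norm at most $gk(j+1)$. Thus

$$
\|\mathrm{ad}_A^mb_X\|\le\|b_X\|\sum_{j=0}^m\binom mj(4g)^j\big(\lambda(j+1)\big)^{m-j}.
$$

Summing the exponential series and using $4g\le2\lambda$, the factor is at most $\exp(x+2xe^x)\le\exp(3e^{2x})\le N^3$. ∎

**Proof of Lemma 2.** Let $U(r)=\max_{|z|\le r}u$, which is attained on $|z|=r$. On the half-disc $\{|z|<s,\ \operatorname{Re}z>0\}$, consider the bounded harmonic function

$$
\frac4\pi\operatorname{Re}\Big[z\log\frac sz+U(s)\arctan\frac zs\Big].
$$

It equals $2|t|$ at $z=it$ for $|t|<s$, and is at least $U(s)$ on the open arc. By the maximum principle it majorizes $u$; the two corners do not matter, since both functions are bounded. The left half-disc is treated by reflection. Using $\operatorname{Re}\arctan\zeta\le|\zeta|$ for $|\zeta|<1$, we obtain

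$$
U(r)\le2r\Big[1+\log\frac sr+\frac{U(s)}s\Big]\qquad(0<r\le s). \tag{24}
$$

Put $\nu=L/\log r_0$. If $1+\nu>\sqrt{r_0}$, then (24) with radii $1$ and $r_0$ gives

$$
U(1)\le2\big[1+2\log(1+\nu)+L/r_0\big]\le C\Lambda .
$$

Otherwise let $s=1+\nu\le\sqrt{r_0}$, so that $4s\le r_0$. Since $U$ is convex in $\log r$,

$$
U(4s)-U(s)\le\frac{\log4}{\log(r_0/s)}\,L\le3\nu\le3s .
$$

On the other hand, (24) with radii $s$ and $4s$ gives $U(s)\le5s+U(4s)/2$. Together these imply $U(s)\le13s$. A last use of (24), with radii $1$ and $s$, gives $U(1)\le28+2\log(1+\nu)\le C\Lambda$. ∎
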